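# An integral test for the existence of completely consistent weighted linear estimators in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a fixed design regression model admits a completely consistent weighted linear estimator at a given point. The design is arbitrary, the error $X$ is nondegenerate with mean zero, and the weights are any nonrandom numbers, which may depend on the law of $X$. We give an explicit test that is necessary for independent errors. It is also sufficient, with nearest neighbor weights, for all centered extended negatively dependent errors dominated by $X$. The test forces $E[|X|\log^2|X|/\log\log|X|]<\infty$, and for equispaced designs it forces no stronger moment. In particular, the finite variance in the Hsu–Robbins–Erdős theorem is not necessary once the weights are free. For the equispaced design on $[0,1]$ we also characterize, under a mild regularity condition, the rates of complete convergence that linear estimators attain over Hölder classes.

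*Mathematics subject classification (2020):* 62G20, 62G08, 60F15.

*Keywords and phrases:* Nonparametric regression, complete consistency, END random variables, nearest neighbor estimator, integral test.

## 1. Introduction

Let the observations follow the fixed design model

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1. \tag{1.1}$$

The points $x_{ni}$ lie in a compact set $A\subset\mathbb R^d$, and $g:A\to\mathbb R$ is unknown. A weighted linear estimator has the form

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}, \tag{1.2}$$

with nonrandom real weights. It is *completely consistent* at $x$ if $\sum_nP(|g_n(x)-g(x)|>\eta)<\infty$ for every $\eta>0$.

Such estimators go back to Stone (1977) and, for fixed designs, to Georgiev (1985). Roussas (1989) treated mixing errors, and Liang and Jing (2005) treated negatively associated errors. For extended negatively dependent (END) errors dominated by a variable $X$, Wang et al. (2015) proved complete consistency for localizing weights of size $O(n^{-1/p})$, $p\ge1$, assuming $E|X|^{2p}<\infty$. Further results and rates are due to Shen (2016), Yang et al. (2018) and Yan (2019). Wang et al. (2021) reduced the assumption to $E|X|^{1+p}<\infty$, the condition found by Pruitt (1966) and Rohatgi (1971) for independent summands. Their application to the nearest neighbor estimator needs $p>1$.

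The moment conditions just stated all include a finite variance. For the sample mean this is unavoidable, by Hsu and Robbins (1947) and Erdős (1949). But the statistician chooses the weights, and so the underlying question is a different one: *for which errors is some estimator (1.2) completely consistent, and how fast can it converge?*

We use two standard notions. The second is due to Liu (2009).

**DEFINITION 1.1.** A family of random variables is *stochastically dominated* by $X$, with constant $D\ge1$, if each member $Z$ satisfies $P(|Z|>u)\le DP(|X|>u)$ for all $u\ge0$.

**DEFINITION 1.2.** Variables $Z_1,\dots,Z_n$ are *END* with constant $M\ge1$ if, for all real $z_i$,

$$P\Big(\bigcap_i\{Z_i>z_i\}\Big)\le M\prod_iP(Z_i>z_i),\qquad P\Big(\bigcap_i\{Z_i\le z_i\}\Big)\le M\prod_iP(Z_i\le z_i).$$

Let $\mathcal E(X)$ be the class of mean zero arrays $\{\varepsilon_{ni}\}$ that are stochastically dominated by $X$ and whose rows are END with a common constant. Write $T(u)=P(|X|>u)$, and define

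$$\Pi(s)=\sup_{0<u\le s}\Big(\frac{uT(u)}{1+uT(u)}\Big)^{s/u},\qquad \Pi_*(t)=\inf_{1\le s\le t}\Pi(s), \tag{1.3}$$

with $\Pi_*(t)=1$ for $t<1$. Informally, $\Pi(s)$ measures the easiest way to spoil an average of $s$ errors by $s/u$ errors of size $u$.

For the equispaced design and a nondegenerate centered $X$, we prove that a completely consistent linear estimator exists if and only if

$$\int_1^\infty\Pi_*(t)\,dt<\infty. \tag{1.4}$$

Theorem 3.1 gives the corresponding criterion for every design. Condition (1.4) is not a moment condition. It lies between

$$EX^2<\infty\qquad\text{and}\qquad E\,\frac{|X|\log^2|X|}{\log\log|X|}<\infty,$$

and neither end can be improved (Theorem 3.3). The main tool is a finite sample inequality that compares arbitrary weights with equal weights on a subsample, for every error law. It also determines the attainable rates on the equispaced design (Theorems 3.6 and 3.7).

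The closest earlier work is of three kinds. Asmussen and Kurtz (1980) and Gut (1985) studied complete convergence of means along prescribed subsequences. Proschan (1965) and Ibragimov (2007) compared different weightings for symmetric log-concave laws and for laws of stable type. Latała (1997) and Hitczenko and Montgomery-Smith (2001) gave two-sided estimates for a given independent sum. Our upper bound is the truncation argument of Fuk and Nagaev (1971), and the first step of our lower bound is an iteration in the manner of Hoffmann-Jørgensen (1974). To our knowledge, the optimization over all weights for a general law, the test (1.4) and the resulting necessary moment are new.

Section 2 contains the lemmas, Section 3 states the main results, and Section 4 proves them. Throughout, $\log u=\ln\max(u,e)$ and $\psi(u)=u\log^2u/\log\log u$. The letters $c,C$ denote positive constants that do not depend on $n$.

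## 2. Preliminaries

For a random variable $X$, an integer $k\ge1$, and $s,r>0$, $\lambda\ge0$, put

$$H_X(s,\lambda)=E\cosh\big(\lambda(|X|\wedge s)\big)=1+\lambda\int_0^s\sinh(\lambda u)P(|X|>u)\,du, \tag{2.1}$$

$$B_X(k,s,\lambda;r)=kP(|X|>s)+\big(e^{-\lambda r}H_X(s,\lambda)\big)^k, \tag{2.2}$$

$$\Delta_X(N,r)=\inf\{B_X(k,s,\lambda;r):1\le k\le N,\ s>0,\ \lambda\ge0\}. \tag{2.3}$$

Set $\Delta_X(N,r)=1$ for $N<1$. Then $\Delta_X\le1$, and $\Delta_X$ is nonincreasing in each argument.

We use three standard facts.

**(F1)** Subfamilies of an END family are END with the same constant. Moreover, $E\prod f_i(Z_i)\le M\prod Ef_i(Z_i)$ if the $f_i\ge0$ are all nondecreasing or all nonincreasing (Liu, 2009).

**(F2)** If $Z_1,\dots,Z_n$ are independent and symmetric with partial sums $S_j$, then both $P(\max_j|S_j|>r)$ and $P(\max_j|Z_j|>r)$ are at most $2P(|S_n|>r)$ (Ledoux and Talagrand, 1991, Proposition 2.3).

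**(F3)** If a union of independent events has probability $p\le1/2$, then their probabilities sum to at most $-\ln(1-p)\le2p$.

**LEMMA 2.1.** *If $Z$ is dominated by $X$ with constant $D$, then $H_Z(s,\lambda)\le H_X(s,\sqrt D\lambda)$. If $X$ is nondegenerate, $X'$ is an independent copy and $\xi=X-X'$, then*

$$\Delta_X(N,Cr)\le C\Delta_\xi(N,r)$$

*for all $N$ and $r$, where $C$ depends only on the law of $X$.*

*Proof.* The first claim follows from (2.1) and $D(\cosh y-1)\le\cosh(\sqrt Dy)-1$.

For a median $z$ of $X$, the weak symmetrization inequality reads

$$P(|X-z|>u)\le2P(|\xi|>u). \tag{2.4}$$

Hence $T(u)\le2P(|\xi|>u/2)$ for $u\ge2|z|$. Choose $D\ge2$ with $DP(D|\xi|>2|z|)\ge1$. Then $X$ is dominated by $D\xi$ with constant $D$, and the first claim gives

$$B_X(k,Ds,D^{-3/2}\lambda;D^{3/2}r)\le DB_\xi(k,s,\lambda;r).\qquad\square$$

**LEMMA 2.2.** *Let $\varepsilon_1,\dots,\varepsilon_k$ be END with constant $M$ and dominated by $X$ with constant $D$. Put $Z_i=(-s)\vee(\varepsilon_i\wedge s)$ and $b=k^{-1}\sum EZ_i$. Then*

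$$P\Big(\Big|\frac1k\sum_{i=1}^k\varepsilon_i-b\Big|>2\sqrt D\,r\Big)\le(D+2M)B_X(k,s,\lambda;r).$$

*If all $E\varepsilon_i=0$, then $|b|\le D\int_s^\infty T(u)\,du$.*

*Proof.* The probability that some $Z_i\ne\varepsilon_i$ is at most $DkT(s)$. Let $\mu=\lambda/(2\sqrt D)$, and let $Z_i'$ be an independent copy of $Z_i$. By convexity and Lemma 2.1,

$$Ee^{\pm\mu(Z_i-EZ_i)}\le E\cosh\big(\mu(Z_i-Z_i')\big)\le E\cosh(2\mu Z_i)\le H_X(s,\lambda).$$

Markov's inequality and (F1), applied to both tails, give the probability bound. For centered errors, $|EZ_i|\le E(|\varepsilon_i|-s)^+$, which gives the bound on $b$. $\square$

The next lemma is the key step. It shows that this upper bound for equal weights is, up to constants, a lower bound for all weights.

**LEMMA 2.3.** *Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d. and symmetric, and let $\sum|w_i|\ge1$. Then, for every $r>0$,*

$$\Delta_\xi(N,36r)\le144\,P\Big(\Big|\sum_{i=1}^Nw_i\xi_i\Big|>r\Big).$$

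*Proof.* By symmetry and scaling, and after deleting zero weights, we may assume that $w_i>0$ and $\sum w_i=1$. Suppose that $P(|\sum w_i\xi_i|>r)<\delta\le1/144$. It suffices to show that $\Delta_\xi(N,36r)\le17\delta$. By (F2) and (F3),

$$P\big(\max_i|w_i\xi_i|>r\big)\le2\delta,\qquad\sum_iP(|\xi|>r/w_i)\le4\delta. \tag{2.5}$$

*Step 1: an exponential moment.* Let $Z_i=(-r)\vee(w_i\xi_i\wedge r)$, with partial sums $S_j$, and put $S^*=\max_j|S_j|$. Then $P(|S_N|>r)\le3\delta$, so $P(S^*>r)\le6\delta$. In particular, $P(\max_{l>j}|S_l-S_j|>2r)\le6\delta$ for every $j$.

For $m\ge1$, at the first time that $|S_j|$ exceeds $3mr$ it is at most $(3m+1)r$. To exceed $3(m+1)r$, the sum must then move by more than $2r$. Independence and induction give $P(S^*>3mr)\le(6\delta)^m$.

Put $\ell=\ln(1/\delta)$ and $\mu=\ell/(6r)$. Then

$$Ee^{\mu S_N}\le\sum_{m\ge0}\delta^{-(m+1)/2}(6\delta)^m\le2\delta^{-1/2}\le e^\ell.$$

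Thus the nonnegative numbers $L_i=\ln Ee^{\mu Z_i}=\ln H_\xi(r/w_i,\mu w_i)$ satisfy $\sum L_i\le\ell$.

*Step 2: selection of one weight.* By Step 1 and (2.5),

$$\sum_{i=1}^N\Big(\frac1N+\frac{P(|\xi|>r/w_i)}{4\delta}+\frac{L_i}{\ell}\Big)\le3=\sum_{i=1}^N3w_i.$$

So some $w=w_i$ satisfies all three inequalities

$$\frac1N\le3w,\qquad P(|\xi|>r/w)\le12\delta w,\qquad L_i\le3\ell w.$$

Take $k=\lceil1/(3w)\rceil$. Then $k\le N$ and $1/3\le kw\le4/3$. Therefore

$$B_\xi(k,r/w,\mu w;36r)\le12\delta kw+e^{-3\ell kw}\le17\delta.\qquad\square$$

**LEMMA 2.4.** *Let $X_1,\dots,X_n$ be independent copies of any $X$, and let $\xi=X-X'$. Let $I_1,\dots,I_J$ be disjoint index sets of size at most $N$, and suppose that $\sum_{i\in I_j}|w_{ji}|\ge1/2$ for every $j$. If, for some constants $a_j$,*

$$P\Big(\max_{j\le J}\Big|a_j+\sum_{i=1}^nw_{ji}X_i\Big|>r\Big)\le\delta\le\frac18,$$

*then $J\Delta_\xi(N,144r)\le1152\,\delta$.*

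*Proof.* Put $\xi_i=X_i-X_i'$, $U_j=\sum_{i\le n}w_{ji}\xi_i$ and $S_j=\sum_{i\in I_j}w_{ji}\xi_i$. Then $P(\max_j|U_j|>2r)\le2\delta$.

Let $E_j$ be the event that $j$ is the first index with $|S_j|>2r$. Changing the signs of the $\xi_i$, $i\in I_j$, preserves the joint law and the event $E_j$. On $E_j$, at least one of the two resulting values of $|U_j|$ exceeds $2r$. Hence $P(E_j)\le2P(E_j,|U_j|>2r)$, and so $P(\max_j|S_j|>2r)\le4\delta$.

By (F3), $\sum_jP(|S_j|>2r)\le8\delta$. Now apply Lemma 2.3 to each $2S_j$ at level $4r$. $\square$

To relate $\Delta_X$ to $\Pi$, let $X$ be nondegenerate and put

$$\rho(v)=\inf_{0<u\le v}\frac1u\ln\Big(1+\frac1{uT(u)}\Big).$$

This function is positive, finite and nonincreasing, and $\Pi(s)=e^{-s\rho(s)}$. For $s\ge1$ and $v>0$,

$$\Pi(s)\ge\max\Big\{e^{-s\rho(1)},\ \tfrac12\min(1,sT(s))\Big\}, \tag{2.6}$$

$$\Pi(s)\le\max\big\{e^{-s\rho(v)},\ sT(v)\big\}. \tag{2.7}$$

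For (2.7), consider $u\le v$ and $v<u\le s$ separately in (1.3).

**LEMMA 2.5.** *For nondegenerate $X$ there is $c_0>0$ with the following property. If $r<c_0$ and $B_X(k,s,\lambda;r)\le\delta<c_0$, then*

$$\text{(a) }kr^2\ge c_0\ln(1/\delta),\qquad\text{(b) }kT(rk)\le8\delta,\qquad\text{(c) }\Pi_*(2rk)\le\delta.$$

*Proof.* Fix $u_0>0$ with $T(u_0)>0$. Choose $c_0\le\min\{1/8,T(u_0)\}$ such that $\ln H_X(u_0,\lambda)\ge c_0\min(\lambda,\lambda^2)$ for all $\lambda\ge0$. The hypothesis gives

$$s>u_0,\qquad k\lambda r\ge\ln(1/\delta),\qquad H_X(s,\lambda)\le e^{\lambda r}.$$

It follows that $0<\lambda\le r/c_0<1$. This proves (a), and also shows that $rk>1$.

For (b), take $k$ independent symmetric variables whose absolute values are distributed as $|X|$. By truncation at $s$ and Markov's inequality, their sum exceeds $rk$ in absolute value with probability at most $2\delta$. Then (F2) and (F3) give (b).

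For (c), let $0<u\le s$ and $y=\lambda u$. Since $T(u)(\cosh y-1)\le e^{\lambda r}-1\le\lambda/2$,

$$\frac1{uT(u)}\ge\frac{2(\cosh y-1)}y\ge2\sinh\frac y2\ge e^{y/2}-1.$$

Thus $\rho(s)\ge\lambda/2$, and (2.7) gives $\Pi(2rk)\le\max\{e^{-k\lambda r},2rkT(s)\}\le\delta$. $\square$

**LEMMA 2.6.** *If a nondegenerate $X$ satisfies (1.4), then $E\psi(|X|)<\infty$.*

*Proof.* Since $\Pi_*$ is nonincreasing and integrable, $\Pi_*(t)=o(1/t)$. Put $t(u)=u\log u/(10\log\log u)$ and $c=1/(2\rho(1))$. Suppose that $u$ is large and that $uT(u)\ge(\log u)^{-4}$. There are three ranges of $s$.

- If $1\le s\le c\log u$, then $\Pi(s)\ge u^{-1/2}$ by (2.6).
- If $c\log u\le s\le u$, then $\Pi(s)\ge\frac12\min\{1,cT(u)\log u\}$ by (2.6).
- If $u\le s\le t(u)$, then $\Pi(s)\ge(1+\log^4u)^{-t(u)/u}\ge u^{-1/2}$ by (1.3).

As $\Pi_*(t(u))<u^{-1/2}$, we conclude that $cT(u)\log u\le2\Pi_*(t(u))$. Now $t'(u)\sim\log u/(10\log\log u)$. So for every large $u$, whether or not $uT(u)\ge(\log u)^{-4}$,

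$$T(u)\frac{\log^2u}{\log\log u}\le\frac1{u\log^2u}+C\,\Pi_*(t(u))\,t'(u).$$

The right side is integrable at infinity, which proves the lemma. $\square$

## 3. Main results

### 3.1. Complete consistency

Fix $x\in A$, and put $N_n(h)=\#\{i\le n:\|x_{ni}-x\|\le h\}$. Let $\tilde g_{n,k}(x)$ be the average of the $k$ observations whose design points are nearest to $x$, with ties broken by index.

**THEOREM 3.1.** *Let $X$ be nondegenerate with $EX=0$. For any design, the following are equivalent.*

*(i) There are real weights $W_{ni}(x)$ such that $g_n(x)\to g(x)$ completely for every Lipschitz function $g$, when each row of errors consists of independent copies of $X$.*

*(ii) There are integers $1\le k_n\le n$ such that $\tilde g_{n,k_n}(x)\to g(x)$ completely for every $g$ continuous at $x$ and every array in $\mathcal E(X)$.*

*(iii) $\sum_n\Pi_*\big(hN_n(h)\big)<\infty$ for every $h>0$.*

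*The equivalence remains true if, for a given sequence $c_n\ge1$, the $n$th term of each series involved is multiplied by $c_n$.*

The weights in (i) need not be positive, bounded or local. The last sentence of the theorem covers series of the type studied by Baum and Katz (1965).

**COROLLARY 3.2.** *Let $X$ be nondegenerate with $EX=0$. Condition (1.4) is equivalent to each of the following.*

*(a) Statements (i) and (ii) of Theorem 3.1 hold, for a given design with $\liminf_nN_n(h)/n>0$ for all $h>0$.*

*(b) There is a real triangular array with $\sum_{i\le n}w_{ni}=1$ such that $\sum_{i\le n}w_{ni}X_i\to0$ completely, where the $X_i$ are independent copies of $X$.*

*(c) For $A=[0,1]$ and $x_{ni}=i/n$, some estimator (1.2) satisfies $\sup_{y\in A}|g_n(y)-g(y)|\to0$ completely, for every continuous $g$ and every array in $\mathcal E(X)$.*

We next locate (1.4) among moment conditions. Below, $\phi$ denotes a nonnegative, locally bounded Borel function on $[0,\infty)$.

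**THEOREM 3.3.** *The following statements concern nondegenerate $X$.*

*(a) Condition (1.4) implies $E\psi(|X|)<\infty$. So does condition (iii) of Theorem 3.1, for any design.*

*(b) If $\limsup_{u\to\infty}\phi(u)/\psi(u)=\infty$, then some symmetric $X$ with $E\phi(|X|)=\infty$ satisfies (1.4).*

*(c) If $EX^2<\infty$, then (1.4) holds. The converse is true when $uT(u)$ is eventually nonincreasing.*

*(d) If $\phi(u)=o(u^2)$, then some symmetric integrable $X$ with $E\phi(|X|)<\infty$ violates (1.4).*

**REMARK 3.4.** Let $x_{ni}=i/n$. Corollary 3.3 of Wang et al. (2021) takes $k_n=\lfloor n^{1/p}\rfloor$ and needs a moment of order $1+p>2$. By Theorem 3.3(c), a finite variance suffices if $k_n$ is adapted to $X$. By (b), the nearest neighbor estimator can be completely consistent even when $E|X|\log^2|X|=\infty$. On the other hand, for Pareto tails with infinite variance no weights succeed.

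This last obstruction comes from linearity. If the $\lfloor\sqrt n\rfloor$ nearest observations are clipped at $\pm\log n$ before averaging, then (F1) and Hoeffding's lemma give complete consistency on $\mathcal E(X)$ whenever $E|X|<\infty$.

### 3.2. Finite samples and rates

Let $\omega$ be nondecreasing and subadditive on $[0,\infty)$, with $\omega(0)=0$. Let $\mathcal G_\omega$ consist of the functions with $|g(y)-g(z)|\le\omega(\|y-z\|)$ on $A$. On these classes a recentered nearest neighbor estimator matches every affine estimator, up to absolute constants and the END constant. No moment is assumed, and the constants are not optimized.

**THEOREM 3.5.** *Let the design and the law of $X$ be arbitrary, and let $r,\delta>0$. Suppose that some weights and some constant $a$ satisfy*

$$\sup_{g\in\mathcal G_\omega}P(|a+g_n(x)-g(x)|>r)\le\delta$$

*when the errors are independent copies of $X$. Then there are $k\le n$ and $b\in\mathbb R$ such that*

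$$\sup_{g\in\mathcal G_\omega}P(|\tilde g_{n,k}(x)-b-g(x)|>412\,r)\le4800\,M\delta$$

*whenever the errors have the law of $X$ and are END with constant $M$. If $X$ is symmetric, one can take $b=0$.*

For the rest of this section let $A=[0,1]$ and $x_{ni}=i/n$. For $\beta>0$ put $m=\lceil\beta\rceil-1$, and let $\mathcal H^\beta$ be the class of functions with $|g^{(m)}(y)-g^{(m)}(z)|\le|y-z|^{\beta-m}$.

We treat pointwise and uniform error together. Write $[f]_0=|f(x)|$ and $[f]_1=\sup_A|f|$, and fix $\nu\in\{0,1\}$. An estimator *attains the rate* $r_n$ if

$$\sum_n\sup_{g\in\mathcal H^\beta}P\big([g_n-g]_\nu>Kr_n\big)<\infty$$

for some constant $K$, which may depend on the error array.

**THEOREM 3.6.** *Let $X$ be nondegenerate with $EX=0$. Let $r_n>0$ be nonincreasing, with $r_n\to0$ and $\inf_nr_{2n}/r_n>0$. The following are equivalent.*

*(i) Some estimator (1.2) attains the rate $r_n$ when the rows consist of independent copies of $X$.*

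*(ii) Some estimator (1.2) attains the rate $r_n$ for every array in $\mathcal E(X)$.*

*(iii) $\sum_nr_n^{-\nu/\beta}\,\Delta_X\big(Knr_n^{1/\beta},Kr_n\big)<\infty$ for some $K>0$.*

Call such a rate *linearly attainable*. For $0<\gamma<\beta/(2\beta+1)$, put

$$\kappa=1-\gamma-\frac\gamma\beta,\qquad q_-=\frac{1+2\gamma+\nu\gamma/\beta}{\kappa},\qquad q_+=\frac{2-(1-\nu)\gamma/\beta}{\kappa}.$$

Then $q_-<q_+$. These exponents tend to $1$ and $2$ as $\gamma\to0$. As $\gamma\to\beta/(2\beta+1)$, both tend to $q_*=4+(1+\nu)/\beta$.

**THEOREM 3.7.** *Let $X$ be nondegenerate with $EX=0$, and let $0<\gamma<\beta/(2\beta+1)$.*

*(a) If $E|X|^{q_+}<\infty$, then $n^{-\gamma}$ is linearly attainable. The converse is true when $uT(u)$ is eventually nonincreasing.*

*(b) If $n^{-\gamma}$ is linearly attainable, then $E|X|^{q_-}\log|X|<\infty$. No stronger moment is necessary: if $\limsup_{u\to\infty}\phi(u)/(u^{q_-}\log u)=\infty$, then this rate is linearly attainable for some symmetric $X$ with $E\phi(|X|)=\infty$.*

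*(c) The rate $r_n^*=(\log n/n)^{\beta/(2\beta+1)}$ is linearly attainable if and only if*

$$E\,\frac{|X|^{q_*}}{(\log|X|)^{q_*-2}}<\infty. \tag{3.1}$$

*Every linearly attainable rate satisfies $r_n\ge c\,r_n^*$.*

**REMARK 3.8.** The sequence $r_n^*$ is the classical optimal rate in the uniform norm (Stone, 1982). For Lipschitz functions, a linear estimator can attain it in the above sense at a point exactly when $E[|X|^5/\log^3|X|]<\infty$, and uniformly exactly when $E[X^6/\log^4|X|]<\infty$. Moments of this form also occur in the work of Lai (1974) on delayed sums. For nonlinear estimators with good deviation bounds under a finite variance alone, see Ben-Hamou and Guyader (2023).

## 4. Proofs of main results

*Proof of Theorem 3.1.* We include the factors $c_n\ge1$. Clearly (ii) implies (i).

*(i) implies (iii).* Fix $h>0$. Apply (i) to $g=0$ and to $g(y)=(1-\|y-x\|/h)^+$, and subtract. For the second function this gives $\sum_iW_{ni}(x)g(x_{ni})\to1$. Hence, for large $n$,

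$$\sum_{i:\,\|x_{ni}-x\|\le h}|W_{ni}(x)|\ge\frac12.$$

Fix $0<r<\min(c_0,h/2)$. Lemmas 2.4 and 2.1 give, for large $n$,

$$\Delta_X(N_n(h),r)\le CP\Big(\Big|\sum_iW_{ni}(x)\varepsilon_{ni}\Big|>r/C\Big).$$

The right side is summable against $c_n$. By Lemma 2.5(c), $\Pi_*(hN_n(h))\le\Delta_X(N_n(h),r)$ for large $n$. This proves (iii).

*(iii) implies (ii).* Since $N_n(1)\le n$, condition (1.4) holds. By Lemma 2.6, $\int^\infty T(u)\log u\,du<\infty$. Apply Hölder's inequality to

$$T(u)^{2/3}u^{-1/3}=(T(u)\log u)^{2/3}(u\log^2u)^{-1/3}.$$

It shows that

$$\Gamma:=\int_0^\infty\big(T(u)+T(u)^{2/3}u^{-1/3}\big)\,du<\infty.$$

Let $0<r\le2\Gamma$, $\theta=r/(2\Gamma)$ and $\lambda=\theta\rho(s)/3$. For $u\le s$, the definition of $\rho$ gives

$$\sinh(\lambda u)\le\theta e^{u\rho(s)/3}\le\theta\big(1+(uT(u))^{-1/3}\big).$$

By (2.1), $H_X(s,\lambda)\le1+\lambda r/2$. Consequently

$$B_X(k,s,\lambda;r)\le kT(s)+\exp\Big(-\frac{kr^2\rho(s)}{12\Gamma}\Big). \tag{4.1}$$

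Choose $n_1<n_2<\cdots$ with $j\sum_{n\ge n_j}c_n\Pi_*(N_n(1/j)/j)\le2^{-j}$, and put $h_n=1/j$ for $n_j\le n<n_{j+1}$. For $n\ge n_1$, choose $s_n\in[1,h_nN_n(h_n)]$ with $\Pi(s_n)\le2\Pi_*(h_nN_n(h_n))$. Put $k_n=\lceil s_n/h_n\rceil$, and take $k_n=1$ for $n<n_1$. Then

$$k_n\le N_n(h_n)\quad(n\ge n_1),\qquad\sum_{n\ge n_1}c_nh_n^{-1}\Pi(s_n)<\infty. \tag{4.2}$$

By (2.6), $s_n\to\infty$, and $k_nT(s_n)\le4h_n^{-1}\Pi(s_n)$ for large $n$. For $(k,s)=(k_n,s_n)$, the exponential in (4.1) is at most $\Pi(s_n)$ once $h_n\le r^2/(12\Gamma)$. Also $\int_{s_n}^\infty T\to0$.

Fix an array in $\mathcal E(X)$ and $\eta>0$. Lemma 2.2, with $r$ small, shows that for all large $n$ the average $\bar\varepsilon$ of any $k_n$ entries of row $n$ satisfies

$$P(|\bar\varepsilon|>\eta)\le Ch_n^{-1}\Pi(s_n). \tag{4.3}$$

The $k_n$ nearest design points lie within distance $h_n$ of $x$, so the average of $g$ over them tends to $g(x)$. Now (4.2) and (4.3) give (ii). $\square$

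*Proof of Corollary 3.2.* For every $c>0$, the series $\sum\Pi_*(cn)$ converges exactly when (1.4) holds. This gives (a), and (b) is the case $A=\{x\}$. Statement (c) implies (1.4) by (a).

Conversely, assume (1.4). As above, choose $h_n\to0$, with $1/h_n$ an integer, such that $\sum h_n^{-2}\Pi_*(h_n\lfloor nh_n\rfloor)<\infty$. Define $s_n$ and $k_n$ as before, with $\lfloor nh_n\rfloor$ in place of $N_n(h_n)$. Divide $[0,1]$ into $1/h_n$ equal intervals. On each interval, estimate $g$ by the average of $k_n$ observations from that interval. Uniform continuity, (4.3) and a union bound prove (c). $\square$

*Proof of Theorem 3.3.* Part (a) follows from Lemma 2.6 and $N_n(1)\le n$.

(b) Put $t_0=1$. For numbers $e^e\le t_1<t_2<\cdots$ to be chosen, set

$$p_j=\frac{2^{-j}}{t_{j-1}\psi(t_j)},\qquad v_j=\frac{4t_j\log t_j}{\log\log t_j}.$$

Choose the $t_j$ successively so that $v_j\uparrow\infty$ and

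$$\phi(t_j)p_j\ge1,\qquad v_j\le t_j^2,\qquad\frac{\log\log t_j}{t_j}\le\frac{\ln2}{t_{j-1}}.$$

Let $X$ be symmetric with $P(|X|=t_j)=p_j$ for $j\ge1$, and with its remaining mass at zero. Then $E\phi(|X|)=\infty$, $E|X|\le1$ and $T(t_j)\le2p_{j+1}$.

We have $uT(u)\le1$ for all $u$, and $uT(u)\le1/\log t_j$ on $[t_{j-1},t_j]$. Hence $\rho(t_j)\ge(\log\log t_j)/t_j$. For $v_j\le t<v_{j+1}$, the number $s=2t_j\log t/\log\log t_j$ lies in $[1,t]$. By (2.7) with $v=t_j$,

$$\Pi_*(t)\le t^{-2}+8t_jp_{j+1}\log t_{j+1}.$$

The integral of the second term over $[v_j,v_{j+1})$ is at most $32t_j\psi(t_{j+1})p_{j+1}=16\cdot2^{-j}$. So (1.4) holds.

(c) If $\sigma^2=EX^2<\infty$, then $uT(u)\le\sigma^2/u$, and so $\rho(v)\ge v^{-1}\ln(1+v/\sigma^2)$. Taking $v=s/2$ in (2.7) gives

$$\Pi(s)\le\big(1+s/(2\sigma^2)\big)^{-2}+sT(s/2),$$

which is integrable. Conversely, suppose that (1.4) holds and that $uT(u)$ is eventually nonincreasing. Since $\Pi_*(t)\to0$, (2.6) gives $tT(t)\le2\Pi_*(t)$ for large $t$. Thus $EX^2<\infty$.

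(d) We may assume that $\phi(u)\ge u$. Let $U$ be uniform on $(0,1)$. Then

$$E\phi(U^{-1}\wedge t)=\frac{\phi(t)}t+\int_1^t\frac{\phi(u)}{u^2}\,du=o(t).$$

Choose $t_j\ge2^j$ with $E\phi(U^{-1}\wedge t_j)\le2^{-j}t_j$. Let $X$ be symmetric, where $|X|$ has the law of $U^{-1}\wedge t_j$ with probability $1/t_j$, $j\ge1$, and is zero otherwise. Then $E\phi(|X|)<\infty$. For $u\ge1$, the function $uT(u)=\sum_{j:\,t_j>u}1/t_j$ is nonincreasing and has infinite integral. By (c), condition (1.4) fails. $\square$

*Proof of Theorem 3.5.* We may assume that $\delta\le1/8$. Both $0$ and $g(y)=(4r-\omega(\|y-x\|))^+$ belong to $\mathcal G_\omega$. For some value of the error vector, the estimation error is at most $r$ for both functions. Hence $|\sum_iW_{ni}(x)g(x_{ni})-4r|\le2r$.

It follows that $\sum_{i\in I}|W_{ni}(x)|\ge1/2$, where $I=\{i:\omega(\|x_{ni}-x\|)<4r\}$. By Lemma 2.4, there are $k\le|I|$, $s$ and $\lambda$ with $B_\xi(k,s,\lambda;144r)\le1200\delta$.

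Let $z$ be a median of $X$, with $z=0$ in the symmetric case, and put $b=z+E[(-s)\vee((X-z)\wedge s)]$. By (2.4), the variables $\varepsilon_{ni}-z$ are dominated by $\xi$ with constant $2$. By Lemma 2.2, an average of $k$ errors differs from $b$ by more than $288\sqrt2\,r$ with probability at most $4800M\delta$. The $k$ nearest design points have indices in $I$, so they contribute a bias of at most $4r$. Since $288\sqrt2+4<412$, the theorem follows. $\square$

*Proof of Theorem 3.6.* Clearly (ii) implies (i).

*(i) implies (iii).* Let $\delta_n$ be the summable error probabilities at level $Kr_n$. Fix a smooth function $\varphi$ supported in $(-1,1)$, with $0\le\varphi\le\varphi(0)$, $\varphi(0)>0$ and Hölder constant at most one. Define $h_n$ by $\varphi(0)h_n^\beta=4Kr_n$.

For $y\in[0,1]$, the function $h_n^\beta\varphi((\cdot-y)/h_n)$ lies in $\mathcal H^\beta$. Compare it with zero, as in the preceding proof. For large $n$ this gives

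$$\sum_{i:\,|i/n-y|<h_n}|W_{ni}(y)|\ge\frac12,$$

for $y=x$ if $\nu=0$, and for all $y$ if $\nu=1$. In the second case we use the $\lfloor1/(2h_n)\rfloor$ points $y=h_n,3h_n,\dots$, whose index sets are disjoint. Lemmas 2.4 and 2.1 yield

$$r_n^{-\nu/\beta}\Delta_X(2nh_n+1,Cr_n)\le C\delta_n.$$

By Lemma 2.5(a), $nh_n\to\infty$. So $2nh_n+1\le Cnr_n^{1/\beta}$, and (iii) follows.

*(iii) implies (ii).* Write $\Delta_n(K)=\Delta_X(Knr_n^{1/\beta},Kr_n)$. For $n/2\le j\le n$ we have $r_j\le Cr_n$. So there is $K'\ge K$ with $\Delta_n(K')\le\Delta_j(K)$ for all such $j$, and hence $n\Delta_n(K')\to0$.

Replace $K$ by $K'$, and put $\delta_n=\Delta_n(K)+e^{-n}$. Since $1/r_n$ grows at most polynomially,

$$\sum_nr_n^{-\nu/\beta}\delta_n<\infty,\qquad n\delta_n\to0. \tag{4.4}$$

For large $n$, choose $k_n\le Knr_n^{1/\beta}$, $s_n$ and $\lambda_n$ with $B_X(k_n,s_n,\lambda_n;Kr_n)\le\delta_n$. Lemma 2.5 gives

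$$c\,r_n^{-2}\log n\le k_n\le Knr_n^{1/\beta},\qquad k_nT(Kr_nk_n)\le8\delta_n. \tag{4.5}$$

We first check that the truncation bias is negligible. Eventually $Kk_n\le n$, so (4.5) implies $\sum_jT(jr_j)<\infty$. Also $T(s_n)\le\delta_n$. Since $r_j\le r_n$ for $j\ge n$,

$$\int_{s_n}^\infty T(u)\,du\le nr_nT(s_n)+r_n\sum_{j\ge n}T(jr_j)=o(r_n).$$

Fix an array in $\mathcal E(X)$. By Lemma 2.2, the average $\bar\varepsilon$ of any $k_n$ entries of row $n$ satisfies

$$P(|\bar\varepsilon|>Cr_n)\le C\delta_n. \tag{4.6}$$

We now construct the estimator. Put $N=\lfloor Knr_n^{1/\beta}\rfloor$ and $Q=(m+1)N$. Divide $[0,1]$ into the intervals $[aQ/n,(a+1)Q/n)$, $0\le a<\lfloor n/Q\rfloor$, and extend the last one to include $1$. There are at most $Cr_n^{-1/\beta}$ intervals. To interval $a$ attach the index sets

$$I_{a,l}=\{aQ+lN+j:1\le j\le k_n\},\qquad0\le l\le m.$$

On this interval, let $g_n$ be the polynomial of degree at most $m$ that has the same average as the data over each $I_{a,l}$.

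To see that this is well defined and stable, use the variable $z=(ny-aQ)/N\in[0,2m+2]$. On polynomials of degree at most $m$, consider the map

$$p\mapsto\bar p,\qquad\bar p(z)=\frac1{k_n}\sum_{j=1}^{k_n}p(z+j/N).$$

In the monomial basis it is triangular, with unit diagonal and entries bounded by $2^m$. Its inverse is therefore bounded in terms of $m$ alone. By Lagrange interpolation, the averages $\bar p(0),\dots,\bar p(m)$ determine $p$ linearly, and

$$\sup_{[0,2m+2]}|p|\le C\max_l|\bar p(l)|.$$

So $g_n$ has the form (1.2). On the closed interval, $g$ is within $C(Q/n)^\beta\le Cr_n$ of its Taylor polynomial of degree $m$. Hence, on that interval,

$$|g_n-g|\le Cr_n+C\max_l\Big|\frac1{k_n}\sum_{i\in I_{a,l}}\varepsilon_{ni}\Big|.$$

Use this for the interval containing $x$ if $\nu=0$, and for all intervals if $\nu=1$. Then (4.6) and (4.4) prove (ii). $\square$

*Proof of Theorem 3.7.* Let $r_n$ be $n^{-\gamma}$ or $r_n^*$, and put $a_n=nr_n^{(1-\nu)/\beta}$ and $b_n=nr_n^{1+1/\beta}$. For any $C>0$, the condition

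$$\sum_na_nT(Cb_n)<\infty \tag{4.7}$$

is equivalent to $E|X|^{q_+}<\infty$ in the first case and to (3.1) in the second. This follows from Fubini's theorem, because $\sum_{j\le n}a_j\asymp na_n$. In the first case $b_n=n^\kappa$ and $na_n=b_n^{q_+}$. In the second case $b_n=(\log n)/r_n^*$ and $na_n=b_n^{q_*}/(\log n)^{q_*-2}$.

*Sufficiency in (a) and (c).* In both cases $V=EX^2(1+|X|)^\tau<\infty$ for some $\tau>0$. Take

$$k=\lceil nr_n^{1/\beta}\rceil,\qquad s=b_n,\qquad\lambda=\tau s^{-1}\ln(1+s).$$

By concavity of the logarithm, $e^{\lambda u}\le(1+u)^\tau$ on $[0,s]$. Since $\cosh y-1\le y^2e^y$ for $y\ge0$, we get $H_X(s,\lambda)\le e^{\lambda^2V}$. Moreover $\lambda\le Cr_n$, because $nr_n^{2+1/\beta}\ge c\log n$. So for large $K$,

$$B_X(k,s,\lambda;Kr_n)\le kT(b_n)+(1+b_n)^{-K\tau/2}.$$

As $b_n\ge n^c$, this bound and (4.7) give Theorem 3.6(iii) when $K$ is large enough.

*Necessity.* Every linearly attainable rate satisfies (4.4) and (4.5). The two bounds on $k_n$ give $r_n\ge c\,r_n^*$. The same relations also give

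$$\sum_nr_n^{-2-\nu/\beta}(\log n)\,T\big(K^2nr_n^{1+1/\beta}\big)<\infty.$$

For $r_n=r_n^*$ this is (4.7). For $r_n=n^{-\gamma}$ it is equivalent to $E|X|^{q_-}\log|X|<\infty$.

Suppose next that $r_n=n^{-\gamma}$ and that $uT(u)$ is eventually nonincreasing. Since $r_nk_n\to\infty$, for large $n$ we have

$$k_nT(Kr_nk_n)\ge Knr_n^{1/\beta}T(K^2b_n).$$

So (4.7) holds, which is the converse in (a).

*Sharpness in (b).* Write $q=q_-$. Choose $1=t_0<t_1<\cdots$, tending to infinity, so that

$$p_j=\frac{2^{-j}}{t_{j-1}^2\,t_j^q\log t_j}$$

satisfies $\phi(t_j)p_j\ge1$. Let $X$ be symmetric with $P(|X|=t_j)=p_j$ for $j\ge1$, and with its remaining mass at zero. Then $E\phi(|X|)=\infty$, $E|X|^q\le1$ and $T(t_j)\le2p_{j+1}$.

Let $K\ge2$ and $r=Kn^{-\gamma}$. For $t_j\le n^\kappa<t_{j+1}$, take $s=t_j$ and $k=\min(k',k'')$, where

$$k'=\lceil t_j^2n^{2\gamma}\log n\rceil,\qquad k''=\lceil n^{1-\gamma/\beta}\rceil.$$

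Over this range of $n$, the first term of (2.2) contributes at most

$$\sum_{n:\,n^\kappa<t_{j+1}}2n^{\nu\gamma/\beta}k'p_{j+1}\le Ct_j^2\,t_{j+1}^q(\log t_{j+1})\,p_{j+1}\le C2^{-j}$$

to the series in Theorem 3.6(iii). It remains to bound the second term of (2.2).

If $k=k'$, take $\lambda=r/s^2$. Since $H_X(s,\lambda)\le e^{\lambda^2s^2/2}$, the second term is at most $n^{-K^2/2}$.

If $k=k''$, put $\tau=\frac12\big(\kappa\min(1,q-1)-\gamma\big)$. This is positive, because $\kappa>\gamma$ and $\kappa(q-1)>2\gamma$. Take $\lambda=\tau n^{-\kappa}\log n$. Since $E(|X|\wedge s)^2\le n^{\kappa(2-q)^+}$, for large $n$ we have

$$H_X(s,\lambda)-1\le\lambda^2n^{\tau+\kappa(2-q)^+}=\lambda\tau n^{-\gamma-\tau}\log n\le\lambda r/2.$$

The second term is then at most $e^{-k\lambda r/2}\le n^{-K\tau/2}$.

For $K$ large, both bounds are summable against $n^{\nu\gamma/\beta}$. By Theorem 3.6, the rate $n^{-\gamma}$ is linearly attainable. $\square$
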